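# How Much Rank Does Sparse Linear Regression via Random Projection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear regression can be accelerated by replacing the data matrix with the rank-$k$ approximation computed by the randomized range finder. Existing guarantees require this approximation to be accurate. We ask how large $k$ must be when nothing is assumed about the spectrum, and find a sharp threshold. For $d$ normalized features, sparsity $s\ll d$ and restricted eigenvalue $\kappa$, the worst-case rank for exact $\ell_1$ recovery is
$$(1+o(1))\,\frac{1}{2\kappa}\sqrt{sd\log(d/s)}.$$
A Gaussian test matrix attains this rank, and no test matrix drawn independently of the data does better. We also determine the threshold, with its constant, after any fixed number $q$ of power iterations. Its dependence on $d$ is $d^{1-1/(2q+2)}$ up to a logarithm, so the usual way of improving the approximation harms recovery. Above the threshold, a homotopy proximal gradient method converges geometrically, with no error floor caused by the approximation. Below half of it, every sign-invariant convex penalty fails on the Gaussian sketch of a suitable design.

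## Introduction

This paper studies how far a data matrix can be compressed before sparse linear regression stops working. Let $X\in\mathbb R^{d\times n}$ hold $n$ observations of $d$ features, and let $\mathbf y=X^T\boldsymbol\beta_*+\mathbf e$, where $\boldsymbol\beta_*$ has at most $s$ nonzero entries. Zhang et al. (2016) draw a Gaussian test matrix $Z\in\mathbb R^{d\times k}$, form the orthogonal projector $P$ onto the range of $X^TZ$, and set $\widehat X=XP$. They then apply a homotopy method to the Lasso problem
$$\min_{\boldsymbol\beta}\ \frac1{2n}\|\mathbf y-\widehat X^T\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1. \tag{1}$$
A gradient now costs $\mathcal O(nk+dk)$ operations. As $\lambda\to0$, problem (1) becomes
$$\min_{\boldsymbol\beta}\ \|\boldsymbol\beta\|_1\quad\text{subject to}\quad\widehat X^T\boldsymbol\beta=P\mathbf y. \tag{2}$$

Their analysis treats $\widehat X$ as a perturbation of $X$. It needs $\delta=\|X-\widehat X\|/\sqrt n$ to be small, and its error bound contains a term proportional to $\delta\|\boldsymbol\beta_*\|_2$. Without noise, however, $\boldsymbol\beta_*$ is feasible for (2) no matter how large $\delta$ is. This suggests a question. *If the Lasso works on $X$, which rank guarantees that it works on $\widehat X$?*

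Two related methods lie at opposite extremes. Projection onto a random subspace independent of $X$ needs rank of order $s\log(d/s)$. The truncated SVD can need rank $d$, because on a diagonal design it simply deletes features. We show that the range finder needs the geometric mean of the two. The main contributions are as follows.

- We determine the worst-case rank, including the leading constant, for every fixed number of power iterations. The lower bound holds for every distribution of the test matrix.
- We give a non-asymptotic guarantee that adapts to the spectrum and allows $\delta$ to be large. It yields geometric convergence without the term $\delta\|\boldsymbol\beta_*\|_2$.
- We show that, for Gaussian test matrices, replacing the $\ell_1$ norm by any other sign-invariant convex penalty lowers the threshold by at most a factor of two.

## Related Work

We review sketching for the Lasso first, and then the analysis of the range finder.

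### Sketching for the $\ell_1$-Regularized Least-Square Problem

Most results concern oblivious sketches, in which the observations are multiplied by a random matrix independent of the data (Zhou, Lafferty, and Wasserman 2007; Pilanci and Wainwright 2015; Mai et al. 2023). In particular, Pilanci and Wainwright show that $\mathcal O(\kappa^{-1}s\log d)$ rows suffice for the constrained Lasso. For the identity design and a fixed signal, the sharp threshold is $2s\log(d/s)$ (Donoho and Tanner 2009).

The range finder amounts to taking Gaussian measurements with covariance $\Sigma^2$, where $\Sigma=XX^T/n$. General bounds for correlated measurements (Rudelson and Zhou 2013) scale with the largest diagonal entry of the covariance. For $\Sigma^2$ this entry can be of order $d$, and the bounds are then vacuous. Kelner et al. (2021) showed that a covariance with many large directions can defeat the Lasso. Our lower bounds use this mechanism. Here the original design is well conditioned on sparse vectors, and the sketch creates the difficulty.

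### Randomized Low-rank Approximation

Halko, Martinsson, and Tropp (2011) bound the error of the range finder and its improvement under power iterations. Dereziński et al. (2020) describe the expected projector. Epperly and Webber (2026) obtain the sharp worst-case Frobenius error and show that rotation-invariant test matrices are minimax optimal for it. Lacotte and Pilanci (2020) apply the range finder to $\ell_2$-regularized problems, and bound the error by the norm of the residual on a tangent cone. Like that of Zhang et al. (2016), their guarantee is useful when a residual is small. We know of no earlier sparse recovery guarantee for the range finder that gives $k=o(d)$ for every spectrum, and of no matching lower bound.

Our proofs use several known ideas. Gordon's (1988) theorem is combined with a split of the covariance, as in Koehler et al. (2021). Maurey's sampling argument (Pisier 1981) bounds a localized Gaussian width, as in Bellec (2019). The lower bounds use the quotient property of Gaussian matrices (Wojtaszczyk 2010), which we derive by a half-space counting argument like that of Naszódi (2019).

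## Preliminary and Notation

Write $A=X^T/\sqrt n$ and $\Sigma=A^TA$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We use the following version of the condition of Bickel, Ritov, and Tsybakov (2009).

**Definition 1** *(Restricted Eigenvalue) For $c\ge1$, let $\mathcal C(s,c)$ be the set of $v\in\mathbb R^d$ with $\|v_{S^c}\|_1\le c\|v_S\|_1$ for some $|S|\le s$. We say that $X$ satisfies $\mathrm{RE}(s,c,\kappa)$ if $\frac1n\|X^Tv\|^2\ge\kappa\|v\|^2$ on $\mathcal C(s,c)$.*

**Definition 2** *(Design Class) The class $\mathcal X(s,c,\kappa)$ consists of all $X$, with any number of observations, that satisfy $\mathrm{RE}(s,c,\kappa)$ and $\max_j\Sigma_{jj}\le1$.*

Throughout, $\kappa\in(0,1)$. For an integer $q\ge0$, put
$$p=q+1,\qquad a=2q+1,\qquad\theta=\frac1{2q+2},\qquad N=\frac ds,$$
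and define the critical rank
$$k_q=\frac1\kappa\,\big((1-\theta)d\big)^{1-\theta}\big(2\theta^2s\log N\big)^{\theta}. \tag{3}$$
In asymptotic statements $N\to\infty$ while $q,c,\kappa$ stay fixed. The sparsity $s$ may be bounded or may grow. Note that
$$s\log N=o(k_q),\qquad k_q=o(d),\qquad\log(d/k_q)=(\theta+o(1))\log N. \tag{4}$$

## The Critical Rank for Sparse Linear Regression via Random Projection

Algorithm 1 with $q=0$ is the method of Zhang et al. (2016). Its homotopy phase goes back to Xiao and Zhang (2013) and Zhang et al. (2015). Taking $q\ge1$ adds the standard power iterations.

> **Algorithm 1** Sparse regression with the randomized range finder
>
> **Input:** $X,\mathbf y,k,q,\lambda_0,\lambda_{\min},\gamma,\eta$
>
> 1. Draw $Z\in\mathbb R^{d\times k}$, Gaussian unless stated otherwise.
> 2. Find an orthonormal basis $Q$ of the range of $X^T(XX^T)^qZ$. Put $P=QQ^T$ and store $\widehat X=(XQ)Q^T$ in factored form.
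> 3. Set $\boldsymbol\beta_0=0$. For $t=0,\dots,T-1$, put $\lambda_t=\max(\lambda_{\min},\lambda_0\eta^t)$ and
> $$\boldsymbol\beta_{t+1}=\arg\min_{\boldsymbol\beta}\Big\{-\tfrac1n\boldsymbol\beta^T\widehat X(\mathbf y-\widehat X^T\boldsymbol\beta_t)+\lambda_t\|\boldsymbol\beta\|_1+\tfrac\gamma2\|\boldsymbol\beta-\boldsymbol\beta_t\|^2\Big\}.$$
>
> **Return:** $\boldsymbol\beta_T$

Since $P$ projects onto the range of $A\Sigma^qZ$, we have
$$\widehat X^Tv=0\iff Z^T\Sigma^pv=0. \tag{5}$$
The sketch therefore amplifies directions with large eigenvalues. A vector of small $\ell_1$ norm can use these directions to imitate the signal.

Two costs compete. At most $d/H$ eigenvalues exceed a level $H$, because $\operatorname{tr}\Sigma\le d$, and each costs about one unit of rank. The remaining eigenvalues inflate the usual cost $s\log N$ by about $H^{a}$. Balancing $d/H$ against $H^as\log N$ gives the order of (3).

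### Main Results

All proofs are in the Supplementary Material. We begin with a bound that adapts to the spectrum. For $H>0$, let
$$j_H=\#\{i:\mu_i>H\},\qquad d_H=\sum_i\min(1,\mu_i/H).$$
These satisfy $j_H\le d_H\le d/H$.

**Theorem 1** *There is $C=C(q,c)$ with the following property. Let $X\in\mathcal X(s,c,\kappa)$, $d\ge2s$, $H\ge\kappa$ and*
$$k\ge C\Big(j_H+\Big(\frac H\kappa\Big)^{a}\,\frac{s\log(eN)}\kappa\Big).$$
*With probability at least $1-e^{-k/C}$, the matrix $\widehat X$ satisfies $\mathrm{RE}(s,c,\hat\kappa)$ with $\hat\kappa=C^{-1}\kappa(\kappa/H)^a\min(1,k/d_H)$.*

For comparison, Theorem 3 of Zhang et al. (2016) assumes $4\sqrt s\,\Lambda<\gamma$. There $\Lambda\ge2\gamma_u\delta+|\gamma-\gamma_u^2|$, and $\gamma_u^2$ is the largest $2s$-sparse eigenvalue of $\Sigma$. This forces $\mu_{k+1}\le\delta^2<\gamma_u^2/(36s)$. Theorem 1 with $q=0$ allows arbitrarily many eigenvalues of order $\kappa^2k/(s\log(eN))$.

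The next theorem removes the dependence on the spectrum and gives the sharp constant.

**Theorem 2** *For every $\tau>1$ there is $C=C(q,c,\kappa,\tau)$ with the following property. Let $X\in\mathcal X(s,c,\kappa)$, $N\ge C$ and $\tau c^{2\theta}k_q\le k\le d$. With probability at least $1-e^{-k/C}$, the matrix $\widehat X$ satisfies $\mathrm{RE}(s,c,\hat\kappa)$ with $\hat\kappa=C^{-1}(k/d)^a$.*

*In particular, if $\tau k_q\le k\le d$, then with this probability (2) recovers every $s$-sparse $\boldsymbol\beta_*$ exactly from $\mathbf y=X^T\boldsymbol\beta_*$.*

A restricted eigenvalue for $\widehat X$ is all that the homotopy phase needs.

**Theorem 3** *Suppose $\widehat X$ satisfies $\mathrm{RE}(s,c,\hat\kappa)$ with $c>1$ and $\hat\kappa>0$. Put $b=\frac{c-1}{c+1}$ and $\nu=\|\widehat X\mathbf e\|_\infty/n$. Run Algorithm 1 with*
$$\gamma\ge\frac{\|\widehat X\|^2}n,\qquad\eta=1-\frac{b\hat\kappa}{32\gamma\sqrt s},\qquad\lambda_{\min}\ge\frac{2\nu}b,\qquad\lambda_0\ge\frac{\hat\kappa\|\boldsymbol\beta_*\|}{8\sqrt s}.$$
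*Then $\|\boldsymbol\beta_t-\boldsymbol\beta_*\|\le8\sqrt s\,\hat\kappa^{-1}\max(\lambda_{\min},\lambda_0\eta^t)$ for all $t$.*

If $X\in\mathcal X(s,c,\kappa)$ for some $c>1$, we may decrease $c$ towards $1$. Theorems 2 and 3 therefore apply at any fixed multiple $\tau>1$ of $k_q$. Without noise we can take $\lambda_{\min}=0$, and the iterates converge geometrically to $\boldsymbol\beta_*$ itself. With independent $\mathcal N(0,\sigma^2)$ noise, $\nu\le2\sigma\sqrt{\log d/n}$ with probability at least $1-2/d$. We do not claim that the rate $\eta$ or the noise factor $1/\hat\kappa$ is optimal.

We now show that $k_q$ cannot be lowered, even by changing the test matrix.

**Theorem 4** *Fix $\tau\in(0,1)$ and $\rho\in(\tau^{p},1)$. Let $k\le\tau k_q$, and let $Z\in\mathbb R^{d\times k}$ have any distribution. There is a deterministic $X\in\mathcal X(s,c,\kappa)$, with $n=\mathcal O(k_q)$ and $\|\Sigma\|=\mathcal O(d/k_q)$, for which the following holds with probability $1-o(1)$. For some $\boldsymbol\beta_*\in\{0,\pm1\}^d$ with $s$ nonzero entries and $\mathbf y=X^T\boldsymbol\beta_*$, every solution $\hat{\boldsymbol\beta}$ of (2), or of (1) with any $\lambda>0$, satisfies*
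$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta_*\|\ge(1-\rho)\|\boldsymbol\beta_*\|.$$

The theorem covers sparse, Hadamard and uniform sampling test matrices. It also covers any limit of Algorithm 1 with $\lambda_{\min}>0$, since such a limit solves (1). All $2s$-sparse eigenvalues of the hard design lie in $[\kappa,1+o(1)]$. Assuming a small fixed restricted isometry constant therefore does not remove the obstruction.

One might hope to repair the method by rescaling the features of $\widehat X$, or by using SLOPE, the elastic net or a group penalty. All of these penalties are convex and *sign-invariant*, meaning that they depend only on $(|\beta_1|,\dots,|\beta_d|)$.

**Theorem 5** *Fix $\tau\in(0,1/2)$. Let $d$ and $s$ be even, $k\le\tau k_q$, and $Z$ Gaussian. There is $X\in\mathcal X(s,c,\kappa)$ for which the following holds with probability $1-o(1)$. For every sign-invariant convex $R:\mathbb R^d\to\mathbb R$, there are an $s$-sparse $\boldsymbol\beta_*\ne0$ and a vector $\boldsymbol\beta'\perp\boldsymbol\beta_*$ with*
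$$\widehat X^T\boldsymbol\beta'=\widehat X^T\boldsymbol\beta_*,\qquad R(\boldsymbol\beta')\le R(\boldsymbol\beta_*).$$

The penalty may depend on both $X$ and $Z$. The failure is not a loss of information: by (5), $\widehat X^T$ is almost surely injective on $s$-sparse vectors once $k\ge2s$.

## Case Study

We report no numerical experiments, and instead evaluate the theorems in concrete cases. Table 1 lists the worst-case ranks.

**Table 1:** Rank for exact recovery over $\mathcal X(s,c,\kappa)$, with $L=s\log(d/s)$.

| Projection | Worst-case rank |
|---|---|
| Oblivious Gaussian (known) | $\mathcal O(L/\kappa)$ |
| Range finder, $q=0$ | $\sim0.5\,d^{1/2}L^{1/2}/\kappa$ |
| Range finder, $q=1$ | $\sim0.479\ldots\,d^{3/4}L^{1/4}/\kappa$ |
| Range finder, $q=2$ | $\sim0.530\ldots\,d^{5/6}L^{1/6}/\kappa$ |
| Truncated SVD | $d$ |

Formally, an oblivious sketch corresponds to $\theta=1$ and the SVD to $\theta=0$. With $\kappa=1$, formula (3) then gives the Donoho–Tanner threshold $2s\log(d/s)$ and the value $d$, respectively.

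**Power iterations on a single design.** Take the design of Theorem 4 for $q=1$ and Gaussian $Z$. Without power iterations, Theorem 1 with $H=\|\Sigma\|$ shows that rank $\mathcal O(d^{1/4}L^{3/4})$ suffices. With one power iteration, the same design needs rank $\Omega(d^{3/4}L^{1/4})$.

**Factor designs.** Suppose all but $j$ eigenvalues of $\Sigma$ are bounded by a constant. Then rank $\mathcal O(j+L)$ suffices by Theorem 1, even if $\delta$ stays of order one.

**A safeguard.** One can append an independent Gaussian $n\times\mathcal O(L/\kappa)$ block to the sketch before computing $Q$. This enlarges the range of $P$, so Theorems 1 and 2 still hold. It also places $\ker\widehat X^T$ inside the kernel of an oblivious sketch, so the known exact recovery guarantee holds as well.

## Conclusion

The randomized range finder supports sparse regression even when it approximates the data matrix poorly. Its worst-case rank is asymptotically $\frac1{2\kappa}\sqrt{sd\log(d/s)}$. Gaussian test matrices are optimal, power iterations raise the exponent of $d$, and other sign-invariant convex penalties save at most a factor of two. Whether any part of that factor can be saved remains open.

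## Supplementary Material

Below, $g$ is a standard Gaussian vector. Besides Gaussian concentration and $\chi^2$ tail bounds, we use four published facts.

**(F1)** (Gordon 1988) Let $\mathcal T\subset\mathbb R^d\setminus\{0\}$ satisfy $\mathbb E\sup_{z\in\mathcal T}\langle g,z\rangle/\|z\|\le\omega$. For Gaussian $Z\in\mathbb R^{d\times k}$, the kernel of $Z^T$ meets $\mathcal T$ with probability at most $\exp(-\frac12(\sqrt{k-1}-\omega)_+^2)$.

**(F2)** Let $G\in\mathbb R^{m\times l}$ be Gaussian, with $m\ge l$. Its singular values lie within $\sqrt l+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). For fixed $h\ne0$, the ratio $\|h\|^2/h^T(G^TG)^{-1}h$ has law $\chi^2_{m-l+1}$ (Muirhead 1982, Theorem 3.2.12).

**(F3)** (Vershynin 2018, Theorem 9.1.1 and Section 10.3) For Gaussian $\Gamma\in\mathbb R^{r\times D}$ and $s\le D$,
$$\mathbb E\sup_{v\ne0}\frac{\big|\|\Gamma v\|-\sqrt r\|v\|\big|}{\|v\|+\|v\|_1/\sqrt s}=\mathcal O\big(\sqrt{s\log(eD/s)}\big).$$

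**(F4)** (Anthony and Shawe-Taylor 1993, applied to half-spaces) Draw $D>r$ independent points from a probability measure on $\mathbb R^r$. Every half-space of measure $\pi$ contains at least $\pi D/2$ of them, except with probability $4(2eD/(r+1))^{r+1}e^{-\pi D/16}$.

### A. Proofs of Theorems 1 and 2

Fix an integer $m\ge1$ with $M=s+m\le d$, and put
$$\xi=\sqrt{2M\log(ed/M)}+2\sqrt M.$$

**Lemma 1** *Let $B$ have $d$ columns, each of norm at most $b$. There is a random variable $\Xi=\Xi(g)\ge0$ with $\mathbb E\,\Xi^2\le\xi^2$ such that, for all unit $v\in\mathcal C(s,c)$,*
$$\langle g,Bv\rangle\le\Xi\,\big(\|Bv\|+cb\sqrt{s/m}\big).$$

*Proof.* Let $\Pi_J$ project onto the span of the columns indexed by $J$, and set $\Xi=\max_{|J|=M}\|\Pi_Jg\|$. Each $\|\Pi_Jg\|$ is 1-Lipschitz in $g$ with mean at most $\sqrt M$. Hence $\mathbb E\,\Xi\le\sqrt M+\sqrt{2\log\binom dM}$ and $\operatorname{Var}\Xi\le1$, which gives $\mathbb E\,\Xi^2\le\xi^2$.

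Take $S$ as in Definition 1, so that $\|v_{S^c}\|_1\le c\sqrt s$. If $v_{S^c}=0$, the claim is immediate. Otherwise draw $m$ independent vectors, each equal to $\|v_{S^c}\|_1\operatorname{sign}(v_j)$ times the $j$-th basis vector with probability $|v_j|/\|v_{S^c}\|_1$, for $j\notin S$. Let $\tilde v$ be $v_S$ plus their average. Then $\tilde v$ is $M$-sparse, $\mathbb E\tilde v=v$, and $\mathbb E\|B\tilde v\|^2\le\|Bv\|^2+c^2b^2s/m$. Averaging $\langle g,B\tilde v\rangle\le\Xi\|B\tilde v\|$ over $\tilde v$ completes the proof. ∎

**Lemma 2** *Let $X\in\mathcal X(s,c,\kappa)$, $H>0$ and $\epsilon\in(0,1/2]$. Put $\phi(\mu)=\min\{1,(H/\mu)^{a/2}\}$, with $\phi(0)=1$, and define*
$$\zeta=\sqrt p\,(\kappa/H)^{a/2},\qquad\alpha=\frac{\epsilon^2\kappa(\kappa/H)^a}{(1+\zeta)^2},\qquad U^2=\sum_i(1-\phi(\mu_i))^2,$$
$$V_0=c\,\xi\sqrt{\frac s{m\kappa}}\Big(\frac H\kappa\Big)^{a/2},\qquad V=\frac{V_0+\epsilon\xi+\epsilon\sqrt{d_H}}{1-\epsilon},\qquad\omega=\sqrt{U^2+V^2}+\xi+\zeta V.$$
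*Then $\widehat X$ satisfies $\mathrm{RE}(s,c,\alpha)$, except with probability $\exp(-\frac12(\sqrt{k-1}-\omega)_+^2)$.*

*Proof.* **Step 1: reduction to a fixed set.** Let
$$\mathcal T=\{\Sigma^p(v-w):\ v\in\mathcal C(s,c),\ \|v\|=1,\ w^T\Sigma w\le\alpha\}.$$
Suppose a unit $v\in\mathcal C(s,c)$ has $\|PAv\|^2\le\alpha$. The range of $P$ lies in that of $A$, so $PAv=Aw$ for some $w$. Then $w^T\Sigma w\le\alpha$ and $PA(v-w)=0$. By (5), $\ker Z^T$ meets $\mathcal T$. It thus suffices to verify the hypothesis of (F1).

Fix $z=\Sigma^p(v-w)\in\mathcal T$. The subscripts $\mathrm{lo}$ and $\mathrm{hi}$ denote components in the eigenspaces with $\mu_i\le H$ and $\mu_i>H$. Put $\Phi=\phi(\Sigma)$, $B=\Phi\Sigma^p$ and $\epsilon_0=\epsilon/(1+\zeta)$. Since $\phi(\mu)^2\mu^a=\min(\mu,H)^a$ and $2p=a+1$,
$$B^2\preceq H^a\Sigma,\qquad\|\Sigma^pw_{\rm lo}\|\le\|Bw\|\le\sqrt{\alpha H^a}=\epsilon_0\kappa^p. \tag{6}$$
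In particular, the columns of $B$ have norm at most $H^{a/2}$.

**Step 2: the low part of $z$.** We claim that
$$(1-\epsilon)\kappa^p\le\|z_{\rm lo}\|+\zeta\|z\|. \tag{7}$$
Jensen's inequality for the unit vector $v$, together with (6), gives
$$v_{\rm lo}^T\Sigma v_{\rm lo}\le\|\Sigma^pv_{\rm lo}\|^{1/p}\le(\|z_{\rm lo}\|+\epsilon_0\kappa^p)^{1/p}.$$
Also,
$$\|\Sigma^{1/2}v_{\rm hi}\|\le H^{-a/2}\|z\|+\sqrt\alpha=H^{-a/2}(\|z\|+\epsilon_0\kappa^p).$$
Set $x=\kappa^{-p}\|z_{\rm lo}\|+\epsilon_0$ and $t=\zeta(\kappa^{-p}\|z\|+\epsilon_0)$. Then $v^T\Sigma v\ge\kappa$ implies $1\le x^{1/p}+t^2/p$. If $t\le1$, we get $x\ge(1-t^2/p)^p\ge1-t^2\ge1-t$. Hence $x+t\ge1$ in all cases, which is (7). In particular $z\ne0$.

**Step 3: the width.** We have $\Phi z=Bv-Bw$, and so $\|Bv\|\le\|z\|+\epsilon_0\kappa^p$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\langle g,\Phi z\rangle\le\Xi\|z\|+\Big[\Xi\big(\epsilon_0\kappa^p+cH^{a/2}\sqrt{s/m}\big)+\sqrt\alpha\,\|\Phi\Sigma^{a/2}g\|\Big].$$
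Write the bracket as $(1-\epsilon)\kappa^pY$, where $Y$ does not depend on $z$. Since
$$\mathbb E\|\Phi\Sigma^{a/2}g\|^2=\sum_i\min(\mu_i,H)^a\le H^ad_H,$$
Minkowski's inequality gives $\mathbb EY^2\le V^2$. The matrix $I-\Phi$ vanishes on the low eigenspaces, so by (7),
$$\begin{aligned}\langle g,z\rangle&\le\|(I-\Phi)g\|\,\|z_{\rm hi}\|+Y\|z_{\rm lo}\|+(\Xi+\zeta Y)\|z\|\\&\le\Big(\sqrt{\|(I-\Phi)g\|^2+Y^2}+\Xi+\zeta Y\Big)\|z\|.\end{aligned}$$
The factor in parentheses has expectation at most $\omega$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $m=s$ and
$$\epsilon=\frac{\min(1,\sqrt{k/d_H})}{8(1+\sqrt p)}.$$
Here $\zeta\le\sqrt p$, $U^2\le j_H$ and $\xi^2=\mathcal O(s\log(eN))$. In the bound $\omega\le U+\xi+(1+\sqrt p)V$, the term $\epsilon\sqrt{d_H}$ contributes at most $\sqrt k/4$. The other terms total at most $\sqrt k/4$ when $C$ is large. Thus $\omega\le\sqrt k/2$, and $\alpha$ has the stated size. ∎

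**Proof of Theorem 2.** Put $K=c^{2\theta}k_q$ and $k'=k/\tau\ge K$. Apply Lemma 2 with
$$m=\lceil k_q/\log^2N\rceil,\qquad H=\theta^{2/a}(1-\theta)\,d/k'.$$
Then $s/m\to0$ and $\log(ed/M)=(\theta+o(1))\log N$, so
$$\xi^2=(2\theta+o(1))\,m\log N=o(k').$$
Since $k'\le d$, we have $\zeta=\mathcal O(1)$. Also $d_H\le d/H=\mathcal O(k')$.

For $\mu>H$, put $x=\phi(\mu)$, so that $(1-x)^2=(\mu/H)\,x^{2/a}(1-x)^2$. The function $x^{2/a}(1-x)^2$ is maximized on $[0,1]$ at $x=\theta$. Using $\operatorname{tr}\Sigma\le d$, we obtain
$$U^2\le\theta^{2/a}(1-\theta)^2\,d/H=(1-\theta)k'.$$

By (3), $(\kappa K)^{a+1}=2c^2\theta^2(1-\theta)^ad^as\log N$. Therefore
$$V_0^2=(1+o(1))\frac{2\theta c^2sH^a\log N}{\kappa^{a+1}}=(\theta+o(1))\frac{K^{a+1}}{(k')^a}\le(\theta+o(1))k'.$$
Moreover, $\zeta V_0=c\,\xi\sqrt{ps/(m\kappa)}=o(\sqrt{k'})$. Together these estimates give
$$\omega\le(1+\mathcal O(\epsilon)+o(1))\sqrt{k/\tau},$$
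uniformly in $X$ and $k$. Fix $\epsilon$ small enough that $\omega\le\tau^{-1/4}\sqrt k$ for all large $N$. Lemma 2 then gives the first claim, because $\alpha$ is of order $(k/d)^a$.

For the second claim, use the first with $c=1$, noting that $\mathcal X(s,c,\kappa)\subset\mathcal X(s,1,\kappa)$. If $\hat{\boldsymbol\beta}$ solves (2), then $\|\hat{\boldsymbol\beta}\|_1\le\|\boldsymbol\beta_*\|_1$. Hence $\hat{\boldsymbol\beta}-\boldsymbol\beta_*\in\mathcal C(s,1)\cap\ker\widehat X^T=\{0\}$. ∎

### B. Proof of Theorem 3

Let $\mathcal L_\lambda$ be the objective in (1), and let $S$ be the support of $\boldsymbol\beta_*$. Because $P^2=P$, the gradient of the quadratic term at $\boldsymbol\beta_*$ is
$$-\tfrac1nXP(X^T\boldsymbol\beta_*+\mathbf e-PX^T\boldsymbol\beta_*)=-\tfrac1n\widehat X\mathbf e.$$
The approximation error has cancelled. Consequently
$$\mathcal L_\lambda(\boldsymbol\beta_*+v)-\mathcal L_\lambda(\boldsymbol\beta_*)\ge\tfrac12\|PAv\|^2-\nu\|v\|_1+\lambda(\|v_{S^c}\|_1-\|v_S\|_1).$$

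Let $\lambda\ge2\nu/b$. If $\|v_{S^c}\|_1>c\|v_S\|_1$, the right side is at least $(b\lambda-\nu)\|v\|_1\ge b\lambda\|v\|/2$. Otherwise it is at least $\frac{\hat\kappa}2\|v\|^2-\frac32\lambda\sqrt s\|v\|$. In both cases,
$$\|v\|\ge4\sqrt s\lambda/\hat\kappa\quad\Longrightarrow\quad\mathcal L_\lambda(\boldsymbol\beta_*+v)-\mathcal L_\lambda(\boldsymbol\beta_*)\ge b\lambda\|v\|/2. \tag{8}$$

Put $v_t=\boldsymbol\beta_t-\boldsymbol\beta_*$ and $\Delta_t=8\sqrt s\lambda_t/\hat\kappa$. Then $\|v_0\|\le\Delta_0$ and $\Delta_{t+1}\ge\eta\Delta_t$. Also $\eta\ge1/2$, since $\hat\kappa\le\gamma$. The proximal gradient inequality (Beck and Teboulle 2009, Lemma 2.3) states that
$$\mathcal L_{\lambda_t}(\boldsymbol\beta_{t+1})-\mathcal L_{\lambda_t}(\boldsymbol\beta_*)\le\tfrac\gamma2\big(\|v_t\|^2-\|v_{t+1}\|^2\big).$$
Assume $\|v_t\|\le\Delta_t$. Either $\|v_{t+1}\|\le\Delta_t/2$, or (8) applies and yields
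$$\|v_{t+1}\|^2\le\Delta_t^2\Big(1-\frac{b\hat\kappa}{16\gamma\sqrt s}\Big)\le\eta^2\Delta_t^2.$$
Either way $\|v_{t+1}\|\le\Delta_{t+1}$, and the theorem follows by induction. ∎

### C. Proofs of Theorems 4 and 5

Both proofs exhibit a vector in $\ker(Z^T\Sigma^p)$. Adding columns to $Z$ only shrinks this kernel, so we may assume $k=\lfloor\tau k_q\rfloor$. Set $r=\lceil k/(1-\theta)\rceil$, so that $r-k\ge\theta r$.

For a matrix $W$ with $k$ columns, define
$$\|h\|_W=\min\{\|x\|:W^Tx=h\}.$$
This is a Euclidean norm on the range of $W^T$, and is $+\infty$ elsewhere.

**Lemma 3** *Let $d/2\le D\le d$. There is a random matrix $F\in\mathbb R^{r\times D}$ with the following properties. Fix any $W\in\mathbb R^{D\times k}$ and any set $\mathcal H$ of at most $(eN)^s$ vectors in the range of $W^T$. With probability $1-o(1)$:*

*(i) The columns of $F$ have norm at most $1$, and $\big|\|Fv\|-\|v\|\big|\le o(1)(\|v\|+\|v\|_1/\sqrt s)$ for all $v$.*

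*(ii) All eigenvalues of $FF^T$ are $(1+o(1))D/r$.*

*(iii) For every $h\in\mathcal H$ there is $u$ with $W^T(F^TF)^pu=\kappa^ph$ and*
$$\max(\|u\|_1,r\|u\|_\infty)^2\le(1+o(1))\,\tau^{2p}\Big(\frac dD\Big)^{2q}\frac{sd}k\,\|h\|_W^2.$$

*The $o(1)$ terms are deterministic and uniform in $W$ and $\mathcal H$.*

*Proof.* Let $\Gamma\in\mathbb R^{r\times D}$ be Gaussian. By (4) and Markov's inequality, there is $\delta_0=o(1)$ such that the supremum in (F3) is at most $\delta_0\sqrt r$ with probability $1-o(1)$. Put $F=\Gamma/((1+2\delta_0)\sqrt r)$. This gives (i). Part (ii) follows from (F2) and $r=o(D)$. We prove (iii) in three steps.

**Step 1: preimages under $F$.** Let $\pi=(r/D)\log^2(D/r)$, and define $t$ by $\Pr[\mathcal N(0,1)\ge t]=\pi$. By (4), $t^2=(2\theta+o(1))\log N$. The failure probability in (F4) is
$$\exp\big(\mathcal O(r\log(D/r))-r\log^2(D/r)/16\big)=o(1),$$
and $\pi D/2\ge r$. So with probability $1-o(1)$, every unit vector has inner product at least $t$ with at least $r$ columns of $\Gamma$.

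The convex set $\{\Gamma u:\|u\|_1\le1,\ \|u\|_\infty\le1/r\}$ then has support function at least $t$ in every unit direction, so it contains the ball of radius $t$. Hence every $x\in\mathbb R^r$ equals $Fu$ for some $u$ with
$$\max(\|u\|_1,r\|u\|_\infty)^2\le(1+o(1))\frac{r\|x\|^2}{2\theta\log N}. \tag{9}$$

**Step 2: preimages under $W^TF^T$.** Let $O\in\mathbb R^{D\times l}$, $l\le k$, be an orthonormal basis of the range of $W$. Write each nonzero $h\in\mathcal H$ as $W^TOh'$ with $\|h'\|=\|h\|_W$. The matrix $G=\Gamma O$ is Gaussian. The vector $x_0=G(G^TG)^{-1}h'$ satisfies $W^T\Gamma^Tx_0=h$, and by (F2) the ratio $\|h'\|^2/\|x_0\|^2$ has law $\chi^2_{r-l+1}$.

We have $r-l\ge\theta r$ and $\log|\mathcal H|=o(r)$. By a union bound, with probability $1-o(1)$ all these ratios are at least $(1-o(1))\theta r$. After rescaling $x_0$, we obtain for each $h\in\mathcal H$ a vector $x$ with
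$$W^TF^Tx=\kappa^ph,\qquad\|x\|^2\le(1+o(1))\,\kappa^{2p}\|h\|_W^2/\theta.$$

**Step 3: composition.** Apply (9) to $(FF^T)^{-q}x$. Since $(F^TF)^p=F^T(FF^T)^qF$, the resulting $u$ solves the required equation. By (ii),
$$\max(\|u\|_1,r\|u\|_\infty)^2\le(1+o(1))\frac{\kappa^{a+1}r^a}{2\theta^2D^{2q}\log N}\|h\|_W^2.$$
Finally, (3) gives $\kappa^{a+1}r^a/(2\theta^2\log N)=(1+o(1))\tau^{2p}sd^a/k$. This proves (iii). ∎

**Proof of Theorem 4.** We construct a random design whose law does not depend on $Z$, and show that it defeats each fixed $Z$ with probability $1-o(1)$, uniformly in $Z$. Averaging over $Z$ then yields a deterministic design. After enlarging the range of $Z$ and changing its basis, we may assume $Z^TZ=I_k$.

**The design.** Choose $J_0\subset\{1,\dots,d\}$ uniformly among sets of size $k$. Let $J$ be its complement and $D=d-k$. With an independent $F$ from Lemma 3, define
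$$Av=(\sqrt{\kappa'}\,v_{J_0},\ Fv_J),\qquad n=k+r.$$
On $\mathcal C(s,c)$ we have $\|v\|_1\le(1+c)\sqrt s\|v\|$. For $\kappa'\le1$, property (i) therefore gives
$$(\sqrt{\kappa'}-o(1))\|v\|\le\|Av\|\le(1+o(1))\|v\|$$
on this cone. A suitable $\kappa'=\kappa+o(1)$ puts $X=\sqrt nA^T$ in $\mathcal X(s,c,\kappa)$. Property (ii) gives $\|\Sigma\|=\mathcal O(d/k_q)$.

**The signal.** Let $z_i^T$ be the rows of $Z$, and let $W=Z_J$ consist of the rows in $J$. Define the leverage scores
$$\ell_i=\|z_i\|_Z^2=\|z_i\|^2,\qquad\ell_i'=\|z_i\|^2_{Z_{J\cup\{i\}}}\quad(i\in J_0).$$
The definition of the norm gives $\ell_i\le\ell_i'$. Minimizing over the coefficient of $z_i$ gives $\|z_i\|_W^2=\ell_i'/(1-\ell_i')$ whenever $\ell_i'<1$.

Let $i$ be uniform in $J_0$. Given the set $J\cup\{i\}$, the index $i$ is uniform in it. Leverage scores sum to the rank, so $\mathbb E\ell_i'\le k/(D+1)$, while $\mathbb E\ell_i=k/d$. The nonnegative difference $\ell_i'-\ell_i$ thus has mean $o(k/d)$.

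Fix a small $\epsilon>0$. By Markov's inequality, with probability $1-o(1)$ all but an $o(1)$ fraction of $J_0$ satisfy $\ell_i'\le\ell_i+\epsilon k/d$. Since $\sum_i\ell_i=k$, a fraction at least $\epsilon/(1+\epsilon)$ of all indices satisfy $\ell_i\le(1+\epsilon)k/d$. By Chebyshev's inequality, with probability $1-o(1)$ these make up at least a fraction $\epsilon/3$ of $J_0$. As $s=o(k)$ and $k=o(d)$, we can select $s$ indices in $J_0$ with
$$\|z_i\|_W^2\le(1+3\epsilon)k/d.$$
Averaging over signs, we find a sign vector $\boldsymbol\beta_*$ on these indices such that $h=Z^T\boldsymbol\beta_*$ has $\|h\|_W^2\le(1+3\epsilon)sk/d$. This choice does not depend on $F$.

**The competitor.** Apply (iii) to $\mathcal H=\{(\kappa'/\kappa)^ph\}$. Let $\boldsymbol\beta'$ equal the resulting $u$ on $J$ and vanish on $J_0$. Then
$$Z^T\Sigma^p\boldsymbol\beta'=(\kappa')^ph=Z^T\Sigma^p\boldsymbol\beta_*,\qquad\|\boldsymbol\beta'\|_1\le(1+o(1))\sqrt{1+3\epsilon}\,\tau^ps\le\rho s,$$
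provided $\epsilon$ is small enough. By (5), $\widehat X^T\boldsymbol\beta'=P\mathbf y$. Thus $\boldsymbol\beta'$ is feasible for (2) and minimizes the quadratic term of (1). Every solution of either problem therefore has $\|\hat{\boldsymbol\beta}\|_1\le\rho s$, and
$$\sqrt s\,\|\hat{\boldsymbol\beta}-\boldsymbol\beta_*\|\ge\langle\boldsymbol\beta_*,\boldsymbol\beta_*-\hat{\boldsymbol\beta}\rangle\ge(1-\rho)s.\qquad∎$$

**Proof of Theorem 5.** Let $D=d/2$ and write $v=(v',v'')$ with $v',v''\in\mathbb R^D$. With $F$ from Lemma 3 independent of $Z$, define
$$Av=\tfrac1{\sqrt2}\big(\sqrt{\kappa'}(v'-v''),\ F(v'+v'')\big).$$
Its columns have norm at most $1$. The map $v\mapsto(v'-v'',v'+v'')/\sqrt2$ is orthogonal and increases the $\ell_1$ norm by at most a factor $\sqrt2$. As before, a suitable $\kappa'=\kappa+o(1)$ gives $X\in\mathcal X(s,c,\kappa)$.

Split $Z$ into halves $Z',Z''$ and put $Z_\pm=(Z'\pm Z'')/\sqrt2$. These matrices are Gaussian, and for all $u\in\mathbb R^D$,
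$$Z^T\Sigma^p(u,-u)=\sqrt2(\kappa')^pZ_-^Tu,\qquad Z^T\Sigma^p(u,u)=\sqrt2Z_+^T(F^TF)^pu.$$
Take $W=Z_+$, and let $h_S=Z_-^T\mathbf 1_S$ for each $S\subset\{1,\dots,D\}$ of size $s/2$. There are at most $(eN)^s=e^{o(k)}$ such sets. By (F2), a $\chi^2$ tail bound and a union bound, with probability $1-o(1)$ we have
$$W^TW\succeq(1-o(1))DI_k,\qquad\max_S\|h_S\|^2\le(1+o(1))sk/2.$$
Hence $\|h_S\|_W^2\le(1+o(1))sk/d$ for all $S$.

Condition on $Z$ and apply (iii) to the vectors $(\kappa'/\kappa)^ph_S$. By (5), for every $S$ we obtain $u_S$ with $\widehat X^T(u_S,u_S)=\widehat X^T(\mathbf 1_S,-\mathbf 1_S)$ and
$$\max(\|u_S\|_1,r\|u_S\|_\infty)\le(1+o(1))(2\tau)^p\,s/2\le s/2.$$
In particular $\|u_S\|_1\le s/2$ and $\|u_S\|_\infty\le1$. So $u_S$ is a convex combination of vectors in $\{0,\pm1\}^D$ with exactly $s/2$ nonzero entries. By averaging, we can fix $F$ so that all of this holds with probability $1-o(1)$ over $Z$.

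Now let $R$ be any sign-invariant convex function, and choose $S$ to maximize $R(\mathbf 1_S,\mathbf 1_S)$. Put $\boldsymbol\beta_*=(\mathbf 1_S,-\mathbf 1_S)$ and $\boldsymbol\beta'=(u_S,u_S)$. These vectors are orthogonal and have the same image under $\widehat X^T$. Convexity and sign invariance give
$$R(\boldsymbol\beta')\le\max_{|S'|=s/2}R(\mathbf 1_{S'},\mathbf 1_{S'})=R(\boldsymbol\beta_*).\qquad∎$$
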